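# Lower Bounds for Regret with Rolling Window: Online Gradient Descent Is Within 7% of Optimal, but Not Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret with rolling window is the worst regret of an online algorithm over any $T$ consecutive samples of an infinite stream. Fang and Klabjan bound it by $\mathcal O(\sqrt T)$ for online gradient descent and for a variant of Adam. We study how far these bounds can be improved by an arbitrary algorithm. For convex $G$-Lipschitz losses on a domain of diameter $D$, gradient descent guarantees $DG\sqrt T$. We prove that on every domain, every algorithm suffers at least $(\sqrt{4e-10}-o(1))DG\sqrt T$, where $\sqrt{4e-10}>0.934$. We also show that on intervals and boxes the optimal constant is strictly smaller than that of gradient descent. For strongly convex losses on a box, we determine the minimax value up to an additive constant. It is an explicit multiple of $\ln T-\ln\ln T$.

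## 1 Introduction

A learner deployed on a data stream has no last round, and its performance long ago says little about its performance today. Fang and Klabjan [1] therefore measure regret on every window of $T$ consecutive samples. They obtain $\mathcal O(\sqrt T)$ for online gradient descent (OGD) with a constant learning rate on convex losses, and for their algorithm convgAdam on strongly convex losses. These are their Theorems 1 and 2.

For convex losses the order $\sqrt T$ is already forced by the first window, so the effect of the infinite stream appears in the constant. In the setting of [1], the weights lie in a $d$-dimensional box of side $D$ and the partial derivatives are bounded by $G$. There OGD guarantees $dDG\sqrt T$, while the minimax standard regret is about $0.399\,dDG\sqrt T$. The gap could be a weakness of OGD or a cost of the metric. We show that almost all of it is a cost of the metric.

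Against OGD, an adversary can push the weights to one end of the domain and then start a window. This does not work against a general algorithm, which may jump back to the center whenever its past performance allows. Our proof instead uses the windows that have yet to start to constrain the algorithm on the current window.

We make the following contributions.

- We prove the lower bound $dDG(\sqrt{(4e-10)T}-84)$ for convex losses. No use of momentum, adaptive learning rates or memory can improve the leading term of OGD by more than 6.6%.
- We show that OGD has exactly the best leading constant among guarantees that are affine in the window length.
- For a given window length, we construct an algorithm whose leading constant is strictly smaller than that of OGD with any constant learning rate.
- For strongly convex losses, we give an algorithm and a lower bound that match up to an additive constant.

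We do not determine the exact constant in the convex setting. Our results place it between $0.934$ and a number strictly below $1$.

Section 2 reviews related work and Section 3 states the problem. Sections 4 and 5 treat convex and strongly convex losses. All proofs are in the appendix.

## 2 Related Work

***Exact constants in online convex learning:*** The analysis of OGD is due to Zinkevich [2]. The minimax standard regret is asymptotic to $DG\sqrt{T/(2\pi)}$ on an interval (Cover [3]), and equals $DG\sqrt T/2$ on a ball of dimension at least three (Abernethy et al. [4]). Harvey et al. [5] find the constant for two experts with an unknown horizon.

The closest recent result is that of Meunier and Hendrickx [6]. They show that $DG\sqrt T$ is the optimal standard regret among projected span methods when the adversary chooses the starting point and a $T$-dimensional box. They also observe that an unrestricted learner achieves $(1+o(1))DG\sqrt{T/2}$ on every domain. Hence no lower bound for all algorithms that is inherited from standard regret can have a constant above $0.708$. Ours holds for all algorithms, already in dimension one.

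***Adaptive regret:*** Hazan and Seshadhri [7] study the worst regret over the subintervals of a finite horizon, and obtain logarithmic bounds for curved losses. Daniely et al. [8] ask for small regret at all interval lengths simultaneously, which costs a logarithmic factor (Daniely and Mansour [9]). That obstruction does not apply to one known length. Adamskiy et al. [10] prove that Fixed Share is exactly optimal for the mix loss. Panigrahy and Popat [11] study regret amortized over a partition and estimate its constant numerically. We know of no earlier lower bound for a single window length and convex losses that exceeds standard regret.

***Square loss and change points:*** Takimoto and Warmuth [12] found the expression $\ln T-\ln\ln T$ for standard regret under square loss. The factor three in our Theorem 4 has a precedent in source coding. Merhav [13] showed that a change point costs twice as much as a real parameter, and we follow his information-theoretic idea. The matching first-order upper bound is what one expects from Fixed Share. The new content of Theorem 4 is its accuracy up to an additive constant, on every window of an adversarial stream.

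We also borrow several tools. Placing a change in a block where the learner is quiet is a standard device in change detection [14, 15]. Our second algorithm combines Page's CUSUM statistic [16], defensive forecasting with expert-dependent learning rates [17], and a refinement of Hoeffding's lemma in the spirit of Kearns and Saul [18].

## 3 Regret with Rolling Window

Let $K=[-D/2,D/2]^d$. In round $t=1,2,\dots$ an algorithm picks $\omega_t\in K$ and then sees the whole loss function $f_t$. Its regret with rolling window is

$$
\sup_{f_1,f_2,\dots}\ \sup_{p\ge1}\ \max_{u\in K}\ \sum_{t=p}^{p+T-1}\big(f_t(\omega_t)-f_t(u)\big). \tag{1}
$$

The algorithm may know $T$ and all other parameters. OGD is kept in $K$ by projection, as in [1, Appendix A.1]. Windows in [1] have $T+1$ terms, which only shifts $T$.

For a randomized algorithm we take the expectation inside the suprema. Replacing $\omega_t$ by its mean does not increase a convex loss, so it suffices to consider deterministic algorithms.

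Appendix A reduces (1) to two scalar games.

- In the **linear game**, $x_t,g_t,u\in[-1,1]$, and round $t$ contributes $g_t(u-x_t)$ to the regret against $u$. It suffices to consider $u=\pm1$. The minimax regret with rolling window is denoted by $V(T)$.
- In the **square game**, $x_t,u\in[-\rho,\rho]$ with $0<\rho\le1$, and $y_t\in[-1,1]$. Round $t$ contributes $(x_t-y_t)^2-(u-y_t)^2$. The minimax value is denoted by $W_\rho(T)$.

We write $z_+=\max(z,0)$.

## 4 Convex Setting

### 4.1 Algorithms

In the linear game, OGD with learning rate $2/n$ has regret at most $n+\tau/n$ on every window of length $\tau$ [1, 2]. Thus $V(T)\le2\sqrt T$.

Algorithm 1 adds a small bet to OGD. Whenever the iterate reaches the center, the algorithm bets that it will leave the middle half of the domain within $T$ rounds. The windows on which the OGD bound is nearly tight cross the whole middle half, and on them the bet is always won. All other windows have enough slack to pay for a lost bet.

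Let $n$ be a multiple of 4 and $J=(n/4,3n/4)$. Let $P(j,\tau)$ be the probability that a simple random walk started at $j$ lies in $J$ at all times $0,\dots,\tau$.

> **Algorithm 1: Hedged OGD** (for $g_t=\pm1$)
>
> Set $j=0$ and $\tau=0$. For $t=1,2,\dots$:
>
> 1. If $\tau=0$ and $j=n/2$, open a bet by setting $\tau=T$.
> 2. Set $x_t=2j/n-1$. If $\tau>0$, subtract $\frac n{128}\,[P(j+1,\tau-1)-P(j-1,\tau-1)]$.
> 3. Observe $g_t$ and replace $j$ by the projection of $j+g_t$ onto $[0,n]$.
> 4. Replace $\tau$ by $(\tau-1)_+$ if $j\in J$, and by $0$ otherwise.

Appendix C explains how to keep the predictions in $[-1,1]$ and how to handle fractional $g_t$.

### 4.2 Analyses

**Assumption 1:** Each $f_t$ is convex and differentiable on $K$, and $\|\nabla f_t\|_\infty\le G$ on $K$.

Let $R_{\rm c}(T)$ be the infimum of (1) over all algorithms under Assumption 1. OGD gives $R_{\rm c}(T)\le dDG\sqrt T$. Our main result is the following.

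**Theorem 1.** *For every $T\ge1$,*

$$R_{\rm c}(T)\ \ge\ dDG\Big(\sqrt{(4e-10)\,T}-84\Big).$$

*The same bound without the factor $d$ holds on every compact convex set of Euclidean diameter $D$, for linear losses with gradients of Euclidean norm at most $G$.*

The proof is in Appendix B. After each history we record how much regret the adversary can still force against $+1$ and against $-1$. The second quantity is bounded above at all times, because a new window can always start. We show that this bound makes the first quantity grow almost linearly in the remaining time. Exchanging the two signs then gives a self-consistent inequality for the regret. The growth estimate comes from a discrete heat equation with two moving boundaries, and the number $e$ enters through a weighted area that is almost monotone under this equation.

The same argument shows that the trade-off $n+\tau/n$ of OGD cannot be improved for all window lengths together.

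**Theorem 2.** *Let $A>0$ and $B\ge0$. Suppose that under Assumption 1 an algorithm has regret at most $\frac{dDG}2(A+B\tau)$ on every window of every length $\tau$. Then $AB\ge1-44/A$. OGD attains $AB=1$ for every $A$.*

One might now expect OGD to be asymptotically optimal for each window length. This is false.

**Theorem 3.** *OGD with any constant learning rate has regret with rolling window at least $dDG(\sqrt T-2)$, whereas*

$$\limsup_{T\to\infty}\frac{R_{\rm c}(T)}{dDG\sqrt T}\ \le\ 1-\frac{e^{-2\pi^2}}{128}\ <\ 1 .$$

The proof is in Appendix C. The gain is tiny and we have not optimized it. Its purpose is to show that the constant in Theorem 1 cannot be raised to $1$.

## 5 Strongly Convex Setting

### 5.1 Algorithms

Algorithm 2 plays the square game. For each point $u$ of a grid, it stores a statistic $z_u$ that controls the regret against $u$ on all windows ending at the present round. Points far from the origin get a larger learning rate and are forgotten faster. Set

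$$c=10^{-6},\qquad \delta^2=\frac{2}{c\ln T},\qquad \lambda_u=\frac{1+cu^2}2,\qquad \varepsilon_u=\frac{1+u^2/\delta^2}{T}.$$

Let $U=\{i\rho/N: i\in\mathbb Z,\ |i|\le N\}$ with $N=\lceil\rho\sqrt T\rceil$, and let $w_u\propto e^{-u^2/\delta^2}$ be a probability vector on $U$. Finally, define

$$\chi(z)=e^{z_+}-1-z_+,\qquad \xi_u(x,y)=\lambda_u\big[(x-y)^2-(u-y)^2\big].$$

> **Algorithm 2: Defensive CUSUM**
>
> Set $z_u=0$ for all $u\in U$. For $t=1,2,\dots$:
>
> 1. Let $F(x,y)=\sum_u w_ue^{-\varepsilon_u}\chi(z_u+\xi_u(x,y))$.
> 2. Play $x_t\in[-\rho,\rho]$ such that $F(x_t,1)=F(x_t,-1)$.
> 3. Observe $y_t$ and replace each $z_u$ by $(z_u+\xi_u(x_t,y_t)-\varepsilon_u)_+$.

### 5.2 Analyses

**Assumption 2:** Assumption 1 holds, each $f_t$ is $H$-strongly convex, and $G>HD/2$.

The last condition only excludes trivial cases, since the first two force $G\ge HD/2$. Let $R_{\rm s}(T)$ be the infimum of (1) under Assumption 2.

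**Theorem 4.** *For $T\ge3$,*

$$R_{\rm s}(T)=\frac{3d\,(G-HD/2)^2}{2H}\,\big(\ln T-\ln\ln T+\mathcal O(1)\big),$$

*where the bound on the $\mathcal O(1)$ term depends only on $HD/G$. The same formula holds for the minimax adaptive regret, that is, the worst regret over the subintervals of $\{1,\dots,T\}$.*

The upper bound is proved in Appendix D and the lower bound in Appendix E. Both are governed by changes of size about $1/\sqrt{\ln T}$ in the best weight. In the square game, locating such a change costs $2\ln(T/\ln T)$, and estimating the new weight costs $\ln(T/\ln T)$.

## 6 Appendix

### A Reduction to the Scalar Games

**Lemma 1.** *Let $Y=G/H-D/2$ and $\rho=\min(1,D/(2Y))$. Then*

$$R_{\rm c}(T)=\tfrac12dDG\,V(T),\qquad R_{\rm s}(T)=\tfrac12dHY^2\,W_\rho(T).$$

*The reductions apply window by window. In both scalar games, a regret bound for all windows of length $T$ also holds for shorter windows.*

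*Proof.* In the convex case, linearizing $f_t$ at $\omega_t$ gives one scaled linear game per coordinate. Conversely, take $f_t(\omega)=-Gg_t\sum_j\omega_j$ and read off $x_t=\frac2{dD}\sum_j\omega_{t,j}$.

In the strongly convex case put $v_t=\omega_t-\nabla f_t(\omega_t)/H$. Strong convexity gives

$$f_t(\omega_t)-f_t(u)\le\tfrac H2\big(\|\omega_t-v_t\|^2-\|u-v_t\|^2\big).$$

Moving coordinate $j$ to $D/2$ shows that $\partial_jf_t(\omega_t)+H(D/2-\omega_{t,j})\le G$. Together with the symmetric inequality, this gives $|v_{t,j}|\le Y$. Each coordinate is therefore a square game scaled by $Y$, and its best comparator lies in $[-\rho Y,\rho Y]$.

Conversely, take $f_t(\omega)=\frac H2\sum_j(\omega_j-Yy_t)^2$, which satisfies Assumption 2. Averaging the coordinates of $\omega_t$ and clipping the result to $[-\rho Y,\rho Y]$ does not increase this loss.

Finally, a short window can be extended by $g_t=0$, or by $y_t=u$, without decreasing its regret against $u$. ∎

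A compact convex set of diameter $D$ projects orthogonally onto any of its diameters. Linear losses in that direction force regret at least $\frac12DG\,V(T)$. Hence both statements of Theorem 1 follow from a lower bound on $V(T)$.

### B Lower Bounds in the Convex Setting

Fix a real number $n>4$, and put $\kappa=n(n-4)$ and $\gamma=11-4e\approx0.127$.

We define functions $\varphi_\tau$ on $\mathbb R$ and numbers $r_\tau$, starting from $\varphi_0(y)=2ny_+$ and $r_0=(n-4)/2$. Given $\varphi_\tau$, let

$$\psi_\tau(y)=\Big(\frac{\varphi_\tau(y-1)+\varphi_\tau(y+1)}2-1\Big)_+ .$$

Let $r_{\tau+1}$ be the largest solution of $\psi_\tau(y)=\kappa$, and set

$$\varphi_{\tau+1}(y)=\begin{cases}\psi_\tau(y),&y\le r_{\tau+1},\\ \kappa+2n(y-r_{\tau+1}),&y\ge r_{\tau+1}.\end{cases}$$

By induction, all these functions are nondecreasing and $2n$-Lipschitz, vanish far to the left, and tend to infinity on the right. In particular, $r_{\tau+1}$ exists and $\varphi_{\tau+1}\ge\psi_\tau$.

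Lemmas 2–4 bound $r_\tau$, and Lemma 5 connects it to the linear game.

**Lemma 2.** *For every $\tau$ and $y$,*

$$0<\varphi_\tau(y)\le(n-1)^2\quad\Longrightarrow\quad\sqrt{\varphi_\tau(y+2)}\ge\sqrt{\varphi_\tau(y)}+2. \tag{2}$$

*Consequently, $\varphi_\tau(r_\tau-s)\le(n-s)_+^2$ for all $s\ge0$.*

*Proof.* If the function has slope $2n$ on $[y,y+2]$, then (2) holds because $4n\ge4\sqrt{\varphi_\tau(y)}+4$. This covers $\varphi_0$, and it covers $\varphi_{\tau+1}$ at points $y\ge r_{\tau+1}$.

Assume (2) for $\varphi_\tau$, and let $y<r_{\tau+1}$ satisfy $\psi_\tau(y)>0$. Put $v=\sqrt{\varphi_\tau(y+1)}$. Monotonicity and the Lipschitz bound give

$$1<v^2\le\psi_\tau(y)+1+2n\le(n-1)^2 .$$

Either $\varphi_\tau(y-1)=0$ or (2) applies at $y-1$, and in both cases $\varphi_\tau(y-1)\le(v-2)^2$. Applying (2) at $y+1$ gives $\varphi_\tau(y+3)\ge(v+2)^2$. Therefore

$$\varphi_{\tau+1}(y)=\psi_\tau(y)\le(v-1)^2,\qquad \varphi_{\tau+1}(y+2)\ge\psi_\tau(y+2)\ge(v+1)^2,$$

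which proves (2) for $\varphi_{\tau+1}$.

Iterating (2) leftwards from $r_\tau$ yields $\sqrt{\varphi_\tau(r_\tau-2k)}\le(\sqrt\kappa-2k)_+$. For the last claim take $k=\lfloor s/2\rfloor$, and use monotonicity and $\sqrt\kappa\le n-2$. ∎

Define

$$\Gamma(v)=\int_0^{\min(v,n^2)}e^{\sqrt w/n}\,dw,\qquad \Theta(v)=(v+2)e^{v/n}.$$

**Lemma 3.** *If $\alpha\ge0$, $\alpha+2\le\beta\le n$ and $\beta^2-\alpha^2\le4n$, then*

$$\frac{\Gamma(\alpha^2)+\Gamma(\beta^2)}2-\Gamma\Big(\frac{\alpha^2+\beta^2}2-1\Big)\le\frac{\Theta(\beta)-\Theta(\alpha)}2 .$$

*Proof.* Put $m=(\alpha^2+\beta^2)/2$, $q=(\beta^2-\alpha^2)/2$ and $\ell=\beta-\alpha$. Let $\bar e$ be the mean of $e^{v/n}$ on $[\alpha,\beta]$, so that $e^{\beta/n}-e^{\alpha/n}=\bar e\ell/n$.

On $(0,n^2)$ the function $\Gamma''$ is convex. Indeed, its second derivative at $n^2\theta^2$ is a positive multiple of $\theta^2-3\theta+3>0$. Thus $\Gamma''(m+z)+\Gamma''(m-z)$ is nondecreasing in $z\in[0,q)$. Chebyshev's integral inequality gives

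$$
\begin{aligned}
\frac{\Gamma(\alpha^2)+\Gamma(\beta^2)}2-\Gamma(m)&=\frac12\int_0^q(q-z)\big[\Gamma''(m+z)+\Gamma''(m-z)\big]dz\\
&\le\frac q4\big(e^{\beta/n}-e^{\alpha/n}\big)=\bar e\,\frac{(\alpha+\beta)\ell^2}{8n}.
\end{aligned}
$$

Moreover,

$$\Gamma(m)-\Gamma(m-1)\le e^{\beta/n}\le\bar e+\big(e^{\beta/n}-e^{\alpha/n}\big).$$

By hypothesis $(\ell-2)\big(4n-(\alpha+\beta)\ell\big)\ge0$. Expanding this product and then using Chebyshev's inequality again, we get

$$\bar e\Big(1+\frac{(\alpha+\beta)\ell^2}{8n}\Big)\le\frac{\bar e\ell}2\Big(1+\frac{\alpha+\beta}{2n}\Big)\le\frac12\int_\alpha^\beta\Big(1+\frac vn\Big)e^{v/n}dv=\frac{\beta e^{\beta/n}-\alpha e^{\alpha/n}}2 .$$

Adding the first two displays and applying the third proves the lemma. ∎

**Lemma 4.** *For every $\tau$, we have $2r_\tau\le(1+\gamma)n+40\tau/n^2$.*

*Proof.* Consider the weighted area

$$I_\tau=\int_{\mathbb R}\big[\Gamma(\varphi_\tau(y))-\Gamma(\varphi_0(y))\big]dy .$$

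We first show that $I_{\tau+1}\ge I_\tau-40$, dropping the index $\tau$ from $\varphi,\psi,r$. The function $\Gamma\circ\varphi$ is constant near each of $\pm\infty$, so shifts by $+1$ and $-1$ change the integral by opposite amounts. Since $\varphi_{\tau+1}\ge\psi$, it follows that

$$I_\tau-I_{\tau+1}\le\int_{\mathbb R}\Delta(y)\,dy,\qquad \Delta(y)=\frac{\Gamma(\varphi(y-1))+\Gamma(\varphi(y+1))}2-\Gamma(\psi(y)).$$

Note that $\varphi(r)=\kappa$ and $\varphi(r+2)=n^2$. We split the line into three ranges.

*Range $y\le r+1$.* Put $\alpha=\sqrt{\varphi(y-1)}$ and $\beta=\sqrt{\varphi(y+1)}$. If $\beta=0$, then $\Delta(y)=0$. Otherwise, by (2) and the Lipschitz bound, Lemma 3 applies unless $\alpha=0<\beta<2$. The exceptional set has length at most 2, and on it $\Delta\le\Gamma(4)/2\le4$. The bound of Lemma 3 telescopes when integrated in $y$. This range therefore contributes at most

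$$\Theta(n)-\Theta(0)+8=en+2e+6 .$$

*Range $y=r+2+z$ with $|z|\le1$.* Here $\varphi(y+1)\ge n^2$, $\varphi(y-1)=n^2-2n(1-z)$ and $\psi(y)=n^2+2nz-1$. On $(\kappa,n^2)$ we have $e(1-4/n)\le\Gamma'\le e$. Hence

$$\Delta(y)\le e\big(1+2n(-z)_+\big)-e(n-4)(1-z).$$

The right side integrates to $-en+10e$.

*Range $y\ge r+3$.* Here $\Delta(y)=0$.

The total is at most $12e+6<40$, so $I_\tau\ge-40\tau$.

Next we bound $I_\tau$ from above. For $0<w<n^2$, the function $\varphi_0$ exceeds $w$ exactly when $y>w/(2n)$. By Lemma 2, $\varphi_\tau$ can exceed $w$ only when $y>r_\tau-n+\sqrt w$. Integrating over the levels $w=n^2\theta^2$ gives

$$I_\tau\le2n^2\int_0^1\theta e^\theta\Big(\frac n2\big[1+(1-\theta)^2\big]-r_\tau\Big)d\theta=n^2\big[(1+\gamma)n-2r_\tau\big].$$

Here we used $\int_0^1\theta e^\theta d\theta=1$ and $\int_0^1\theta(1-\theta)^2e^\theta d\theta=11-4e$. The two bounds on $I_\tau$ prove the lemma. ∎

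From now on, $h$ is a finite string of signs, $hg$ is its extension by $g=\pm1$, and $x(h)$ is the prediction of a fixed algorithm after $h$.

**Lemma 5.** *Let the functions $a_\tau(h),b_\tau(h)$, for $0\le\tau\le N$, satisfy $a_0\ge0$ and $0\le b_\tau\le n-4$. Suppose that for all $h$, $g$ and $\tau<N$,*

$$
\begin{aligned}
a_{\tau+1}(h)&\ge a_\tau(hg)+g\,(1-x(h))-1/n,\\
b_{\tau+1}(h)&\ge b_\tau(hg)+g\,(-1-x(h))-1/n.
\end{aligned}\tag{3}
$$

*Then $a_\tau(h)\ge-\gamma n-4-40\tau/n^2$ for all $h$ and $\tau\le N$.*

*Proof.* Let $M_\tau(h,y)=n\max\{b_\tau(h),\,a_\tau(h)+2y\}$. We prove by induction that for all $h$ and $y$,

$$M_\tau(h,y)\ge\varphi_\tau(y)\qquad\text{and}\qquad a_\tau(h)+2r_\tau\ge n-4 .$$

Both claims hold for $\tau=0$. By (3),

$$M_{\tau+1}(h,y)\ge M_\tau(hg,y+g)-ng\,(1+x(h))-1 .$$

Averaging over $g=\pm1$ removes the prediction. Since also $M_{\tau+1}\ge0$, we get $M_{\tau+1}(h,y)\ge\psi_\tau(y)$. This is the first claim for $y\le r_{\tau+1}$.

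For $y>r_{\tau+1}$ we have $\psi_\tau(y)>\kappa\ge nb_{\tau+1}(h)$, and therefore $n(a_{\tau+1}(h)+2y)>\kappa$. Letting $y\downarrow r_{\tau+1}$ gives the second claim. The second claim in turn gives the first one for $y\ge r_{\tau+1}$, which completes the induction.

The lemma follows from the second claim and Lemma 4. ∎

For $u=\pm1$, let $Q_u(h,\tau)$ be the largest regret against $u$ that signs can force in the $\tau$ rounds following $h$. Thus $Q_u(h,0)=0$ and

$$Q_u(h,\tau+1)=\max_{g=\pm1}\big[g(u-x(h))+Q_u(hg,\tau)\big]. \tag{4}$$

Averaging over $g$ shows that $Q_u\ge0$.

#### Proof of Theorem 1

Let $R$ be the regret with rolling window of an algorithm in the linear game. By Appendix A it suffices to show that

$$R\ge2\sqrt{(1-\gamma)T}-168 .$$

This is trivial for $T\le64$, so assume that $n_0:=\sqrt T/2>4$.

A window may start after any history, so $Q_u(h,T)\le R$ for all $h$ and $u$. Define

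$$E(n)=\sup\big\{\tau/n-Q_u(h,\tau):\ h,\ u=\pm1,\ 0\le\tau\le T\big\}.$$

This function is Lipschitz in $1/n$, and $0\le E(n)\le T/n$. We claim that for $n\ge n_0$,

$$R-T/n+E(n)\le n-4\quad\Longrightarrow\quad E(n)\le\gamma n+164. \tag{5}$$

Assume the hypothesis of (5), and set

$$a_\tau(h)=Q_{1}(h,\tau)-\frac\tau n,\qquad b_\tau(h)=\min_{\tau\le\sigma\le T}\Big[Q_{-1}(h,\sigma)-\frac\sigma n+E(n)\Big].$$

The definition of $E(n)$ gives $b_\tau\ge0$, and the choice $\sigma=T$ gives $b_\tau\le n-4$. The first inequality in (3) follows from (4). For the second, let $\sigma$ attain $b_{\tau+1}(h)$. Then $\sigma-1$ is admissible for $b_\tau(hg)$, and (4) applies again.

Lemma 5 now yields

$$\tau/n-Q_1(h,\tau)\le\gamma n+4+40T/n^2\le\gamma n+164 .$$

The mirrored algorithm $h\mapsto-x(-h)$ has the same $R$ and $E(n)$, with the two comparators exchanged. Hence the same bound holds for $Q_{-1}$, and (5) is proved.

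Suppose first that the hypothesis of (5) holds at $n_0$. Taking $\tau=T$ in the definition of $E$ gives $E(n_0)\ge T/n_0-R$. Therefore

$$R\ge(2-\gamma/2)\sqrt T-164\ge2\sqrt{(1-\gamma)T}-164 .$$

Otherwise the hypothesis fails at $n_0$. It holds for large $n$, so by continuity it holds with equality at some $n>n_0$. Then

$$R=n-4+\frac Tn-E(n)\ge(1-\gamma)n+\frac Tn-168\ge2\sqrt{(1-\gamma)T}-168 .$$

Since $1-\gamma=4e-10$, the theorem follows. ∎

#### Proof of Theorem 2

By Lemma 1 we have an algorithm for the linear game with $Q_u(h,\tau)\le A+B\tau$. Let $n=A+4$. We show that $B\ge1/n-40/n^2$, for which we may assume $B<1/n$.

Take $a_\tau(h)=Q_1(h,\tau)-\tau/n$ and, for every $\tau$,

$$b_\tau(h)=\sup_{\sigma\ge0}\big[Q_{-1}(h,\sigma)-\sigma/n\big]\in[0,A].$$

These functions satisfy (3) by (4). Lemma 5 gives

$$A+B\tau\ge\tau/n-\gamma n-4-40\tau/n^2,$$

and letting $\tau\to\infty$ proves the bound on $B$. Thus $AB\ge A(A-36)/(A+4)^2\ge1-44/A$. ∎

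### C Regret with Rolling Window Analyses of OGD and Hedged OGD

#### Proof of Theorem 3

By Lemma 1 we work in the linear game. On the losses used in that lemma, each coordinate of OGD runs scalar OGD.

*The lower bound for OGD.* Write the learning rate as $2/n$ with $n>0$. Drive the iterate to $-1$, and then start a window with $g_t=1$. If $n\ge T$, the regret against $+1$ is at least $T$.

Otherwise the iterate reaches $1$ after $\lceil n\rceil$ rounds, with regret at least $n$. Continue with at least $(T-n-2)/2$ pairs $(-1,+1)$, each of which adds $\min(2,2/n)$. The total is at least $n+T/n-3$ if $n\ge1$, and at least $T-3$ if $n<1$. In every case it is at least $2\sqrt T-4$.

*The upper bound for signs.* Consider Algorithm 1 on rounds $s+1,\dots,t$, where $t-s\le T$. By symmetry take $u=1$. Let $j_i$ be the value of $j$ after round $i$.

For $k=n-j$ we have $2gk=k^2-(k-g)^2+1$, and projection onto $[0,n]$ does not increase $(k-g)^2$. Hence the OGD part of the prediction contributes at most

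$$\frac{(n-j_s)^2-(n-j_t)^2+T}n \tag{6}$$

to the regret.

For $j\in J$ and $\tau\ge1$, the number $P(j,\tau)$ is the average of $P(j\pm1,\tau-1)$. So in each round a running bet adds exactly $\frac n{64}[P(j+g,\tau-1)-P(j,\tau)]$ to the regret. These terms telescope over the part of the bet that lies in the window.

A bet that ends in the window by leaving $J$ finishes with $P=0$, so it adds at most $0$. At most one bet runs out of time in the window, and at most one is still running at its end. The bets therefore add at most $n/32$ in total.

If $j_s>n/4$ or $j_t<3n/4$, then (6) is at most $\frac{15}{16}n+T/n$. The regret is then at most $\frac{31}{32}n+T/n$.

Otherwise $j_s\le n/4$ and $j_t\ge3n/4$. No bet is running at the start of the window, and at least one is opened because $j$ passes through $n/2$. Every bet opened in the window leaves $J$ by round $t$, before its time runs out, and so adds exactly $-\frac n{64}P(n/2,T)$.

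In both cases the regret is at most

$$n\Big(1-\frac{P(n/2,T)}{64}\Big)+\frac Tn .$$

The function $\cos(2\pi(j-n/2)/n)$ lies in $[0,1]$ on $J$ and vanishes at its endpoints. It is an eigenfunction of the random walk with eigenvalue $\cos(2\pi/n)$. Hence $P(n/2,T)\ge\cos^T(2\pi/n)$. With $n=4\lceil\sqrt T/4\rceil$ this lower bound tends to $e^{-2\pi^2}$, so the regret is at most $(2-e^{-2\pi^2}/64+o(1))\sqrt T$.

*Feasible predictions and fractional gradients.* Following a standard reduction [19], play the projection of $x_t$ onto $[-1,1]$, and hide the round from Algorithm 1 if $g_tx_t>1$. A hidden round has nonpositive regret, and in the other rounds the projection does not increase the regret. A window of $T$ rounds becomes a window of at most $T$ rounds for Algorithm 1.

For $g_t\in[-1,1]$, feed this algorithm independent signs with means $g_t$, and play its expected prediction. The regret on any fixed window against any fixed $u$ equals the expected regret on the signs, so the bound is preserved. ∎

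### D Regret with Rolling Window Analysis of Defensive CUSUM

By Lemma 1, Theorem 4 amounts to $W_\rho(T)=3\ln(T/\ln T)+\mathcal O(1)$, with a lower bound that uses only the first $T$ rounds. We may assume that $T$ exceeds a constant depending on $\rho$. The letter $C$ denotes absolute constants that may change from line to line.

**Lemma 6.** *Let $x,u\in[-1,1]$, and let $Z$ be a random sign with mean $x$. Then $\mathbb E\,\xi_u(x,Z)=-\lambda_u(u-x)^2$ and $\mathbb E\,e^{\xi_u(x,Z)}\le1$.*

*Proof.* With $s=(1+cu^2)(u-x)$ we have

$$\xi_u(x,Z)=s(Z-x)-\frac{s^2}{2(1+cu^2)} .$$

This gives the first claim, and also the second if $|x|=1$. Otherwise let $m(\theta)=\tanh(\operatorname{artanh}x+\theta s)$. Taylor's formula gives

$$\ln\mathbb E\,e^{s(Z-x)}=\frac{s^2}2(1-\Lambda),\qquad \Lambda=2\int_0^1(1-\theta)\,m(\theta)^2d\theta .$$

Since $1-cu^2\le1/(1+cu^2)$, it suffices to show that $\Lambda\ge cu^2$. We use only $\theta\le1/12$, together with $m'=s(1-m^2)$.

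If $|x|\ge|u|/2$, then $|s|\le6|x|$, so $|m|\ge|x|/2\ge|u|/4$. Hence $\Lambda\ge u^2/192$.

If $|x|<|u|/2$, then $|u|/2\le|s|\le3$. Thus $|m|\le3/4$, and $m$ is monotone with $|m'|\ge|u|/5$. Hence $\Lambda\ge\int_0^{1/12}m^2\ge u^2/(25\cdot12^4)\ge cu^2$. ∎

**Lemma 7.** *Step 2 of Algorithm 2 always has a solution, and $\Phi=\sum_uw_u\chi(z_u)$ satisfies $\Phi\le CT\delta^2$ at all times.*

*Proof.* For large $T$ we have $\varepsilon_u\le1$, $T\delta^2\ge1$ and $\sum_uw_uu^2\le C\delta^2$. We also use $|\xi_u|\le4$, and $\chi(z)\le e^z\le2\chi(z)+2$ for $z\ge0$.

Since $\xi_u(x,1)-\xi_u(x,-1)=4\lambda_u(u-x)$, the mean value theorem gives

$$F(x,1)-F(x,-1)=\sum_uw_uk_u\,(u-x),\qquad \big(\chi(z_u)/C-2\big)_+\le k_u\le C\big(\chi(z_u)+1\big). \tag{7}$$

The left side is continuous in $x$, nonnegative at $-\rho$ and nonpositive at $\rho$. So it has a root $x$.

Let $\Phi'$ be the potential after the round. From $\chi'\ge\chi$ we get $\chi(z-\varepsilon)\le e^{-\varepsilon}\chi(z)$, and so $\Phi'\le F(x,y_t)$. The function $F(x,\cdot)$ is convex and takes equal values at $\pm1$. Hence $\Phi'\le\mathbb EF(x,Z)$, where $Z$ is a sign with mean $x$.

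Put $S=\sum_uw_uu^2\chi(z_u)$. By Lemma 6, the bound $\chi(z)\le e^z-1-z$ and the bound $e^{-\varepsilon_u}\le1-\varepsilon_u/2$,

$$\Phi'\le\Phi-\frac{\delta^2\Phi+S}{2T\delta^2}+\sum_uw_u(u-x)^2 .$$

In particular, $\Phi'\le\Phi+4$.

Now suppose that $\Phi$ exceeds a large absolute constant. By (7), $x$ is the mean of $u$ under the weights $w_uk_u$. Jensen's inequality and the bounds on $k_u$ give $x^2\le C(\delta^2+S/\Phi)$. Therefore

$$\Phi'\le\Phi+\Big(\delta^2+\frac S\Phi\Big)\Big(C-\frac{\Phi}{2T\delta^2}\Big).$$

So $\Phi$ cannot increase once it exceeds $CT\delta^2$. It starts at $0$ and grows by at most $4$ per round, which proves the lemma. ∎

#### Proof of Theorem 4, upper bound

We have $w_u\ge e^{-u^2/\delta^2}/(C\delta\sqrt T)$. Lemma 7 therefore gives, at all times,

$$z_u\le\tfrac32\ln(T\delta^2)+u^2/\delta^2+C .$$

Let $\mathrm{Reg}(u)$ be the regret against $u\in U$ on a window of at most $T$ rounds. At the end of that window, step 3 ensures $z_u\ge\lambda_u\mathrm{Reg}(u)-T\varepsilon_u$. Hence

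$$(1+cu^2)\,\mathrm{Reg}(u)\le3\ln(T\delta^2)+4u^2/\delta^2+C .$$

For large $T$ we have $4u^2/\delta^2=2cu^2\ln T\le3cu^2\ln(T\delta^2)$. Thus

$$\mathrm{Reg}(u)\le3\ln(T\delta^2)+C\le3\ln(T/\ln T)+C .$$

The best comparator in $[-\rho,\rho]$ is either an endpoint, which belongs to $U$, or the mean of the $y_t$ in the window. In the second case the nearest grid point loses at most $1/4$. ∎

### E Lower Bound in the Strongly Convex Setting

Suppose that an algorithm for the square game has regret at most $R$ on every subinterval of $\{1,\dots,T\}$. In this appendix we set

$$\delta=1/\sqrt{\ln T},\qquad \mathcal M=[-2\delta,-\delta]\cup[\delta,2\delta],\qquad R'=\frac{R}{2(1-4\delta^2)} .$$

For large $T$ we have $\mathcal M\subset[-\rho,\rho]$. We may assume $R'\le2\ln T$, since otherwise $R\ge4\ln T-16$ and we are done.

Let $\mathsf Q$ be the law on sign sequences under which the sign following $h$ has mean $x(h)$ clipped to $[-2\delta,2\delta]$. For $\mu\in\mathcal M$, let $L(h,\mu,m)$ be the relative entropy of $m$ independent signs of mean $\mu$ with respect to the next $m$ signs under $\mathsf Q(\cdot\mid h)$.

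The relative entropy between signs with means $\mu,x\in[-2\delta,2\delta]$ is at most $(\mu-x)^2/(2(1-4\delta^2))$. Under signs of mean $\mu$, the conditional expected regret of a round against $\mu$ is $(\mu-x(h))^2$, and clipping only decreases this quantity. The chain rule therefore gives

$$L(h,\mu,m)\le R'\qquad\text{whenever }|h|+m\le T. \tag{8}$$

**Lemma 8.** *Let $m\ge\sqrt T$, $|h|+4m\le T$ and $s=L(h,\mu,m)$. There are $h'$ and $\mu'\in\mathcal M$ with $|h'|\le|h|+2m$ and*

$$L(h',\mu',2m)\le R'-\tfrac32\ln(m\delta^2)+\ln(1+s)+C .$$

*Proof.* By symmetry assume $\mu<0$. Let $\ell=\lfloor m/(2+2s)\rfloor$. Since $s\le2\ln T$, we have $\ell\ge m/(4+4s)$.

The $m$ rounds after $h$ contain more than $s$ disjoint blocks of length $\ell$. By the chain rule, some extension $h_1$ of $h$ by at most $m-\ell$ signs satisfies $L(h_1,\mu,\ell)\le1$.

Draw $\nu$ uniformly from $\{0,\dots,\ell-1\}$ and, independently, $\mu'$ uniformly from $[\delta,2\delta]$. Let $\mathbf Z$ consist of $m$ conditionally independent signs, the first $\nu$ with mean $\mu$ and the others with mean $\mu'$. Let $h_2$ be $h_1$ followed by the first $\nu$ signs.

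Mutual information is at most the average relative entropy to any fixed law. Using the law $\mathsf Q(\cdot\mid h_1)$ and the independence of $\nu$ and $\mu'$, we get

$$I(\mu';\mathbf Z)+I(\nu;\mathbf Z)\le I(\nu,\mu';\mathbf Z)\le1+\mathbb E\,L(h_2,\mu',m). \tag{9}$$

The average of the last $m-\ell\ge m/2$ signs estimates $\mu'$ with mean squared error at most $2/m$. The Gaussian bound on differential entropy gives

$$I(\mu';\mathbf Z)\ge\tfrac12\ln(m\delta^2)-C .$$

Let $\hat\nu\in\{0,\dots,\ell-1\}$ minimize the partial sums of $\mathbf Z$. If $S_i$ is a sum of $i$ independent signs with means at least $\delta$, then $\exp(-\delta S_i+i\delta^2/2)$ is a supermartingale. The maximal inequality, applied forwards and backwards from $\nu$, gives $\Pr(|\hat\nu-\nu|\ge k)\le2e^{-k\delta^2/2}$. Thus $\mathbb E|\hat\nu-\nu|\le4/\delta^2$, and the integer $\hat\nu-\nu$ has entropy at most $\ln(1/\delta^2)+C$. Hence

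$$I(\nu;\mathbf Z)\ge\ln(\ell\delta^2)-C .$$

By (9), some realization of $(h_2,\mu')$ satisfies

$$L(h_2,\mu',m)\ge\tfrac32\ln(m\delta^2)-\ln(1+s)-C .$$

On the other hand, $L(h_2,\mu',3m)\le R'$ by (8). By the chain rule, some extension $h'$ of $h_2$ by $m$ signs has $L(h',\mu',2m)\le R'-L(h_2,\mu',m)$. ∎

#### Proof of Theorem 4, lower bound

Let $k=\lceil\log_2\ln T\rceil$ and $m_i=2^i\lfloor T/(3\cdot2^k)\rfloor$ for $0\le i\le k$. Start from the empty history $h_0$ and $\mu_0=\delta$, and apply Lemma 8 with $m=m_0,\dots,m_{k-1}$. This produces pairs $(h_i,\mu_i)$ with $|h_i|\le2m_i$. Each application is allowed because $6m_{k-1}\le T$.

Put $s_i=L(h_i,\mu_i,m_i)$ and $X=R'-\frac32\ln(T\delta^2)$. Since $m_i\ge2^{i-k}T/6$ and $\ln(1+s)\le1+s/2$,

$$s_{i+1}\le s_i/2+X+C(k-i).$$

By (8), $s_0\le2\ln T\le2^{k+1}$. Unrolling the recursion gives

$$0\le s_k\le(2-2^{1-k})X+C,$$

so $X\ge-C$. We conclude that

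$$R\ge\Big(1-\frac4{\ln T}\Big)\Big(3\ln\frac T{\ln T}-C\Big)\ge3\ln\frac T{\ln T}-C .$$

This is the lower bound for adaptive regret. By the last statement of Lemma 1, it also holds for regret with rolling window. Together with Appendix D, this proves Theorem 4. ∎
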